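# On Learning Threshold Networks with Background Information

Claude

*Autonomous unpublished manuscript*

**Keywords:** Background information, connectionist networks, time complexity, shattering, lower bounds.

**Abstract.** A teacher who knows the target may give the learner a string of background information before any examples are drawn. We ask how long this string must be for a conjunction of linear threshold nodes on $n$ Boolean inputs to become learnable in polynomial time. For two nodes with real weights, $(n+1)^2$ bits suffice. We prove that $(1-\varepsilon)n^2$ bits do not, for any $\varepsilon>0$, unless $NP\subseteq P/poly$. The teacher is arbitrary, and the learner may output a conjunction of any fixed number of nodes. Under the same conditions, for a fixed number $k\ge2$ of nodes with $b$-bit weights, the length needed is asymptotically $(k-1)bn$ when $\log n\ll b\le n/2$. At higher precision we determine it within a factor of two.

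## 1. Introduction

The subject of this paper is the amount of background information that makes a hard learning problem easy. Natarajan (1989) studied a framework in which the learner receives a *theory string*, which may depend on the target in any way. He showed that such strings cannot change which spaces are learnable from polynomially many examples, but that they can change which are learnable in polynomial time, if $NP\ne RP$. The theory string in his separation is a complete description of the target, and he left open what less trivial theories can achieve. The same paper observes that threshold networks need few examples but appear hard to train. We bring the two topics together.

Blum and Rivest (1988) proved that fitting a conjunction of two threshold nodes is NP-complete. Alekhnovich, Braverman, Feldman, Klivans, and Pitassi (2008) extended the hardness to learners that output any fixed number of nodes, and Khot and Saket (2011) extended it to weak learning. Since a learner can try every short theory string, these results imply that $O(\log n)$ bits do not help. We know of no stronger published bound for these networks. The usual reductions cannot give a superlinear bound, because their targets are described by $O(n)$ bits.

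Among other related investigations, Gál, Halevi, Lipton, and Petrank (1999) consider algorithms that are given part of an NP witness. Beigel, Kummer, and Stephan (1995) and Sivakumar (1999) use shattering arguments to exploit partial information about hard sets.

We find the leading term for two nodes. This space has dimension $(2+o(1))n^2$, where dimension means the logarithm of cardinality. If $NP\not\subseteq P/poly$ and the learner must output a conjunction of boundedly many nodes, then half that many bits are necessary and sufficient. Thus no encoding is asymptotically better than handing over one entire node.

Section 2 gives the definitions, and Section 3 the upper bound. Section 4 explains how shattering leads to hardness in the presence of a theory. Section 5 proves the lower bound. Its main tools are Natarajan's generalized shattering lemma and a new rounding lemma for Boolean points near a hyperplane, whose proof is in the Appendix.

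## 2. Preliminaries

Logarithms are to base two, and $[m]=\{1,\dots,m\}$. We write $1_I$ for the indicator vector of a set $I$, and $|y|$ for the sum of the entries of a vector $y\in[0,1]^R$.

**Definition.** A *node* is an affine function $\varphi$ on $\{0,1\}^n$. It accepts $x$ if $\varphi(x)\ge0$. A *$k$-network* consists of $k$ nodes and accepts $x$ if all of them do. The space $F(k,b)$ consists of the concepts of $k$-networks whose coefficients are integers of absolute value below $2^b$. In $F(k,\infty)$ the coefficients are arbitrary reals.

The number $k\ge2$ is fixed. A finite precision $b=b(n)$ is assumed to be computable in time polynomial in $n$.

**Definition.** A space $F$ is *learnable by $K$-networks with $L(n)$ bits of theory* if there exist a function $T$ and an algorithm $A$ such that

(a) $T$ assigns a string of $L(n)$ bits to each $f\in F$ on $n$ inputs.

(b) $A$ receives $n$, an error parameter $h$, the string $T(f)$, and random examples for $f$. It runs in time polynomial in $n$ and $h$, and may toss coins.

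(c) For every $f$ and every distribution on $\{0,1\}^n$, with probability at least $1-1/h$, $A$ outputs a $K$-network with rational coefficients whose error is at most $1/h$.

**Remark.** This is Framework 2 of Natarajan (1989), with the theory length made explicit. The function $T$ need not be computable. In Framework 2 the number of bits read may grow with $h$. Our lower bound runs the learner only at $h=n^2$, so it applies to the number of bits read at that value. □

## 3. Theories that suffice

The upper bound rests on the classical description of a threshold function by a vertex of a polyhedron (Muroga, Toda, & Takasu, 1961).

**Theorem 1.** $F(k,b)$ is learnable by $k$-networks with $(k-1)(n+1)(\min(b,n)+1)$ bits of theory.

**Proof.** Given a node, consider the affine functions that are at least $0$ wherever it accepts and at most $-1$ wherever it rejects. They form a nonempty polyhedron in $\mathbf R^{n+1}$ containing no line. This polyhedron has a vertex, which is determined by $n+1$ tight constraints. Each constraint is a labeled point of the cube. Hence $(n+1)^2$ bits specify an equivalent node, and Gaussian elimination recovers it. If $b<n$, we list the original coefficients instead.

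Let the theory string describe the first $k-1$ nodes.

```
program learnnetwork;
input: n, h, theory string;
begin
  recover the first k−1 nodes;
  draw ⌈h(k(n+1)² + log h)⌉ examples;
  discard the negative examples rejected by a recovered node;
  by linear programming, find a node consistent with the rest;
  output the k nodes;
end
```

The last node of the target shows that the linear program is feasible. The output is consistent with the sample and lies in a space of at most $2^{k(n+1)^2}$ concepts. A union bound over this space gives the required accuracy and confidence. □

**Remark.** There are $2^{(1+o(1))n^2}$ threshold functions on $n$ inputs (Zuev, 1989). One input can select which of two nodes matters, so $F(2,\infty)$ has dimension $(2+o(1))n^2$. □

One might suspect that Theorem 1 is wasteful, and for random networks it is.

**Example 1.** Draw all coefficients independently and uniformly from $[-1,1]$, and put $\theta=2^{-n/2}/n$. Except with probability $k^22^n\theta^2=k^2/n^2$, no input makes two nodes take values in $[-\theta,\theta]$.

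Let the theory give the coefficients of each difference $\varphi_j-\varphi_k$ to within $\theta/(2n+2)$. For each negative example $x$, the learner can then find $j$ with $\varphi_j(x)\le\min_i\varphi_i(x)+\theta$. Node $j$ must reject $x$, since otherwise two values would lie in $[-\theta,\theta]$. Fitting the sample now reduces to $k$ linear programs. This theory has only $(k-1)n^2/2+O(n\log n)$ bits. □

For two nodes, we will show that no such saving is possible in the worst case.

## 4. Shattering and hardness

A theory divides the targets into *classes*, one for each theory string. To prove a lower bound, we find a hard problem within a single class.

**Definition.** A set $H$ of functions from $X$ to $Y$ *shatters* $I\subseteq X$ if there are two distinct values for each point of $I$ such that every choice between them is realized by a function in $H$.

**Lemma 1** (Natarajan, 1989, Claim in the proof of Lemma 2). If $X$ and $Y$ are finite and the largest set shattered by $H$ has size $D$, then $|H|\le |X|^D|Y|^{2D}$.

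**Example 2.** Natarajan's separation uses Boolean threshold functions, which accept when enough variables from a hidden set are 1. Consider the $2^{n-2}$ such functions with threshold 2 whose hidden sets contain $a_1$ and $a_2$. With $n-n^\varepsilon$ bits of theory, the hidden sets of some class shatter $\Omega(n^\varepsilon/\log n)$ variables.

Identify an input with its set of ones. Label $\{a_1,a_2\}$ positive, and label $\{a_1\}$ and $\{a_2\}$ negative. Any consistent Boolean threshold function then has threshold 2 and uses both variables. For a triple $e$ of shattered variables, labeling $e$ negative and $e\cup\{a_1\}$ positive says that exactly one member of $e$ is used.

Given the theory string and the shattered set, a learner that outputs Boolean threshold functions therefore solves positive one-in-three satisfiability, which is NP-complete (Schaefer, 1978). So for such learners the complete description is nearly optimal, unless $NP\subseteq P/poly$. □

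For networks we use the following configuration, which adapts the convexity argument of Blum and Rivest. Fix positive integers $K$ and $t$.

**Definition.** Given points indexed by $(a,l)\in[d]\times[Kt]$, a *centroid* of a triple $e\subseteq[d]$ is an average of $3t$ of the points, obtained by choosing $t$ distinct indices $l$ for each $a\in e$.

**Definition.** A *frame* of size $d$ for a class $C$ consists of points $N_{a,l}\in\{0,1\}^n$, for $(a,l)\in[d]\times[Kt]$, and a set $P_e\subseteq\{0,1\}^n$ of $O(n)$ points for each triple $e\subseteq[d]$, such that

(F1) For every $\alpha:[d]\to\{-1,1\}$, some $f\in C$ rejects all the $N_{a,l}$ and accepts every $P_e$ for which $\alpha$ is not constant on $e$.

(F2) Every centroid of $e$ lies in the convex hull of $P_e$.

**Lemma 2.** Suppose $F$ is learnable by $K$-networks using a theory $T$. If, for some fixed $t$ and all large $n$, some class of $T$ has a frame of size $d=\lfloor n^{1/100}\rfloor$, then $NP\subseteq P/poly$.

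**Proof.** Dinur, Regev, and Smyth (2005) proved that for every fixed $K\ge2$, it is NP-hard to color a given 2-colorable 3-uniform hypergraph with $K$ colors so that no edge is monochromatic. We solve this problem on vertex set $[d]$, using the frame and the theory string as polynomial advice.

Form a sample by labeling every $N_{a,l}$ negative and labeling $P_e$ positive for every edge $e$. By (F1), a target in the class is consistent with this sample, which has $o(n^2)$ points. Run the learner with $h=n^2$ on a distribution giving each sample point probability greater than $1/h$. With probability at least $1-1/h$, its output is consistent with the sample.

For each $a$, some output node rejects at least $t$ of the $Kt$ points $N_{a,l}$. Color $a$ with such a node. If an edge $e$ were monochromatic, that node would be negative at a centroid of $e$ and nonnegative on $P_e$, contradicting (F2).

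The coloring can be checked. Repeating the procedure and fixing its coins therefore gives circuits of polynomial size. □

## 5. A lower bound for threshold networks

We can now state the main result.

**Theorem 2.** Fix $K\ge k\ge2$ and $\varepsilon>0$. Let $b=\infty$ or $b/\log n\to\infty$, and put
$$\Lambda(n)=n\cdot\max\bigl\{\lfloor k/2\rfloor\min(b,n),\ (k-1)\min(b,n/2)\bigr\}.$$
If $F(k,b)$ is learnable by $K$-networks with $L(n)$ bits of theory, where $L(n)\le(1-\varepsilon)\Lambda(n)$ for all large $n$, then $NP\subseteq P/poly$.

**Corollary.** Assume $NP\not\subseteq P/poly$, and let $K,k,b$ be as above. The theory length in Theorem 1 cannot be reduced by any constant factor when $k=2$, or when $b\le n/2$. In the remaining cases it cannot be reduced by a constant factor greater than two.

**Remark.** The idea of the proof is as follows. A large class contains many targets whose weights agree in their leading digits and vary in the next digit. That digit may be exponentially small compared with the weights, so it matters only on inputs where the leading digits cancel.

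Extra inputs weighted by powers of two could produce the cancellation. But they would occupy a constant fraction of the inputs and lose the leading constant. We cancel using subset sums of the target's own weights instead.

This creates two difficulties. First, the unknown digits of those weights add noise, which we overcome by varying many shattered weights together. Second, (F2) requires exact convex relations among the exponentially rare inputs that cancel. The next lemma supplies these relations and bounds the noise. □

Given a set $\mathcal G\subseteq[-1,1]^m$ of test vectors, write $x\approx z$ if $|g\cdot(x-z)|\le m^{0.7}$ for all $g\in\mathcal G$.

**Lemma 3 (Rounding Lemma).** Fix $\delta\in(0,1)$, positive integers $r,K$, and an odd prime $B$. Put $t=\lceil16/\delta^2\rceil$. Let $m$ be sufficiently large, and suppose that

- $m^{1/200}\le d\le m^{1/50}$, and $I_1,\dots,I_d\subseteq[m]$ have size at most $m^{0.9}$;
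- $Q\ge1$ is a power of $B$ with $Q^r\le2^{(1-\delta)m}$, and $v\in\mathbf Z^r$.

For an $r\times m$ matrix $V$ over $\mathbf Z/Q$, put $X=\{x\in\{-1,1\}^m:Vx\equiv v \pmod Q\}$. All but a fraction $2^{-\delta m/6}$ of the matrices $V$ have the following property. For every set $\mathcal G$ of at most $2^{d+2}$ test vectors, there are points $x_{a,l}\in X$, for $(a,l)\in[d]\times[Kt]$, such that

(a) $x_{a,l}\approx1_{I_a}$ for all $a,l$;

(b) every centroid $z$ is a convex combination of points $x\in X$ with $x\approx z$.

**Proof.** See the Appendix. □

**Proof of Theorem 2.** We may assume $\varepsilon<1$. Put $\delta=\varepsilon/8$ and $\gamma=7k^2$. Fix an odd prime $B$ with $B^\delta\ge2\gamma$, and take $t$ from Lemma 3. For each large $n$ we construct a frame of size $d=\lfloor n^{1/100}\rfloor$. Implicit constants may depend on $k,K,\varepsilon$.

*Step 1: The targets.* According to which term attains the maximum in $\Lambda(n)$, we choose a $k\times q$ matrix $M$ and a number $r$.

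- *Paired case.* Here $q=\lfloor k/2\rfloor$ and $r=1$. The rows of $M$ are the unit vectors and their negatives, with one row repeated if $k$ is odd.
- *Simplex case.* Here $q=k-1$ and $r=2$. The rows are the unit vectors and $(-1,\dots,-1)$. This case is needed only for $k\ge3$.

With $\beta=\min(b,n/r)$, we have $\Lambda(n)=q\beta n$. Put
$$S=\Bigl\lfloor\frac{(1-3\delta)\beta}{\log B}\Bigr\rfloor,\qquad R=2\lceil n^{0.9}\rceil,\qquad \tau=\lfloor n^{0.8}\rfloor,\qquad m=n-S-kR-k.$$
Since $S\le\delta n$ and $\beta\to\infty$, for large $n$ we have
$$m\ge(1-2\delta)n,\qquad S\log B\ge(1-4\delta)\beta,\qquad B^{Sr}\le2^{(1-\delta)m}.\tag{1}$$

Divide the $n$ inputs into

- $m$ main inputs, written as $x\in\{-1,1\}^m$;
- a counter $y^j\in\{0,1\}^R$ and a switch $\sigma_j\in\{0,1\}$ for each node $j$;
- scale inputs $\rho_0,\dots,\rho_{S-1}\in\{0,1\}$.

For each $q\times m$ matrix $u$ with entries in $\{0,\dots,B^S-1\}$, let $f_u$ be the network with nodes
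$$\varphi_j=(Mu)_j\cdot x-B^S\bigl(|y^j|-R/2\bigr)+\tau\sum_{s=0}^{S-1}B^{S-s-1}\rho_s+2knB^S\sigma_j.\tag{2}$$
Here $(Mu)_j$ is row $j$ of $Mu$. Node $j$ accepts whenever $\sigma_j=1$. Written over $\{0,1\}^n$, the nodes have integer coefficients of absolute value at most $n^2B^S<2^\beta$. Hence $f_u\in F(k,b)$.

*Step 2: Discarding exceptional targets.* Call two distinct nodes $i,j$ *partners* if their rows of $M$ are opposite in the paired case, and always in the simplex case.

For $0\le s<S$, the *$s$-prefix* of $u$ is $U=\lfloor u/B^{S-s}\rfloor$, taken entrywise. Given partners $i,j$, let $V$ consist of the row $(MU)_i$ in the paired case, and of the rows $(MU)_i,(MU)_j$ in the simplex case. If $u$ is uniform, then $V$ is uniform modulo $Q=B^s$. In the simplex case this holds because any $q$ rows of $M$ form a basis of $\mathbf Z^q$.

Call $u$ *good* if $V$ has the property in Lemma 3 for every $s$, every ordered pair of partners, all sets $I_1,\dots,I_d$ of size at most $\tau$, and every integer vector $v\in[-n,n]^r$. The number of these choices is at most
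$$Sk^2(n+1)^{d\tau}(2n+1)^2=2^{o(n)}.$$
By (1) and Lemma 3, at least half of all $u$ are good. So there is a set $C$ of at least $B^{qmS}2^{-L-1}$ good matrices whose networks have the same theory string.

*Step 3: Finding a free digit.* By (1),
$$(1-\delta)qmS\log B\ge(1-7\delta)q\beta n>L+1.$$
Thus $|C|>B^{\delta qmS}\ge(2\gamma^q)^{mS}$. Arrange the prefixes of members of $C$ in a tree of depth $S$. Some prefix $U$, at a depth $s<S$, must have more than $(2\gamma^q)^m$ children.

Each child specifies the next digit of every entry, and so is a function from $[m]$ to $\{0,\dots,B-1\}^q$. More than $2^m$ of these functions agree modulo $\gamma$. By Lemma 1, they shatter $\Omega(m/\log m)$ columns. A constant fraction of those columns use the same two digit vectors $c^+\ne c^-$. Call these columns *free*.

Some entry of $c=c^+-c^-$ has absolute value at least $\gamma$. Consequently there are partners $i,j$ with
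$$G_i:=(Mc)_i\ge7k,\qquad G_j:=-(Mc)_j\ge7k.$$
This is immediate in the paired case. In the simplex case it follows because the $k$ entries of $Mc$ sum to zero. Also $G_i,G_j\le kB$.

Put $w=\lfloor3\tau/G_i\rfloor$, so that $w\le\tau$ and $w=\Theta(n^{0.8})$. Since $dw=o(m/\log m)$, we can choose disjoint sets $I_1,\dots,I_d$ of $w$ free columns each. For every $\alpha:[d]\to\{-1,1\}$, shattering gives $u^\alpha\in C$ with prefix $U$ whose next digit vector throughout $I_a$ is $c^+$ if $\alpha(a)=1$, and $c^-$ otherwise.

Put $Q=B^s$ and $\Delta=B^{S-s-1}$. From now on $p$ ranges over $\{i,j\}$. Write
$$(Mu^\alpha)_p=\Delta\,(BV_p+E_p^\alpha),\qquad V_p=(MU)_p.$$
The entries of $V_p$ and $E_p^\alpha$ have absolute value at most $kQ$ and $kB$, respectively. Let $\lambda_p=w\,(M(c^++c^-))_p/2$. The digits after the free digit contribute at most $k$ in absolute value to each entry of $E_p^\alpha$. Therefore
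$$\bigl|E_i^\alpha\cdot1_{I_a}-\lambda_i-\alpha(a)wG_i/2\bigr|\le kw,\qquad
\bigl|E_j^\alpha\cdot1_{I_a}-\lambda_j+\alpha(a)wG_j/2\bigr|\le kw.\tag{3}$$

*Step 4: Canceling the prefix.* Choose integers $v_i,v_j=O(w)$ such that
$$|Bv_p+\tau+\lambda_p-wG_p/3|\le B.\tag{4}$$
In the simplex case we obtain them by rounding, and put $v=(v_i,v_j)$. In the paired case, $\lambda_j=-\lambda_i$ and $G_j=G_i<B$, so $|\tau-wG_p/3|\le B/3$. There we take $v=v_i$ to be an integer nearest to $-\lambda_i/B$, and put $v_j=-v_i$.

Let $\mathcal G$ consist of the vectors $V_p/(kQ)$ and $E_p^\alpha/(kB)$, for both $p$ and all $\alpha$. Since $U$ is a prefix of a good matrix, Lemma 3 supplies points $x_{a,l}\in X$.

In both cases, the affine functions
$$\kappa_p(x)=(V_p\cdot x-v_p)/Q$$
take integer values on $X$. An *extension* of $x\in X$ is a full input with main part $x$ such that

- $|y^p|=R/2+\kappa_p(x)$ for $p=i,j$, and the other counters are zero;
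- $\sigma_i=\sigma_j=0$, and the other switches are 1;
- $\rho_s=1$, and the other scale inputs are zero.

On an extension, every node other than $i,j$ accepts. For the target $f_{u^\alpha}$, equation (2) reduces to
$$\varphi_p/\Delta=Bv_p+\tau+E_p^\alpha\cdot x.\tag{5}$$
The tests $V_p/(kQ)$ show that $|\kappa_p|=O(n^{0.8})$ at the points $x_{a,l}$, at their centroids $z$, and at every $x\approx z$.

*Step 5: The frame.* Reserve disjoint segments $J_1,\dots,J_{Kt}\subseteq[R]$, each of size $\lfloor R/(4Kt)\rfloor$. Let $N_{a,l}$ be an extension of $x_{a,l}$ in which counters $i$ and $j$ are 1 on $J_l$ and 0 on the other segments. At least $3R/4$ positions remain and $\kappa_p=o(R)$, so the required sums can be attained.

Consider a centroid of the points $N_{a,l}$, with main part $z$ and counters $\bar y^p$. Then $|\bar y^p|=R/2+\kappa_p(z)$. At least two different indices $l$ enter the average. Hence there is a segment $J$ on which all entries of $\bar y^p$ lie in $[1/(3t),\,1-1/(3t)]$.

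By Lemma 3(b), $z$ is a convex combination of points $x\in X$ with $x\approx z$. For each such $x$, put
$$y^p(x)=\bar y^p+\frac{\kappa_p(x)-\kappa_p(z)}{|J|}\,1_J.$$
The correction is $O(n^{-0.1})$ in each entry, so $y^p(x)\in[0,1]^R$. Its entries sum to the integer $R/2+\kappa_p(x)$. A point of $[0,1]^R$ with integer sum is a convex combination of Boolean vectors with that sum.

Since $\kappa_p$ is affine, averaging $y^p(x)$ over the combination for $z$ gives back $\bar y^p$. The full centroid is therefore a convex combination of extensions of points $x\approx z$. By Carathéodory's theorem, $n+1$ of them suffice. Let $P_e$ collect these extensions over the constantly many centroids of $e$. This establishes (F2).

To prove (F1), fix $\alpha$ and consider $f_{u^\alpha}$. At $N_{a,l}$, let $\xi=\alpha(a)$. At a point of $P_e$, let $\xi$ be the average of $\alpha$ on $e$. By (3), (4), (5) and the tests $E_p^\alpha/(kB)$, the values $\varphi_i/\Delta$ and $\varphi_j/\Delta$ equal
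$$wG_i\Bigl(\frac13+\frac\xi2\Bigr)\qquad\text{and}\qquad wG_j\Bigl(\frac13-\frac\xi2\Bigr),$$
each up to an error of at most $kw+O(n^{0.7})$. For large $n$ this error is less than $7kw/6\le wG_p/6$.

At $N_{a,l}$ we have $\xi=\pm1$. One of the two main terms is then $-wG_p/6$, and the network rejects. If $\alpha$ is not constant on $e$, then $\xi=\pm1/3$ on $P_e$. Both main terms are then at least $wG_p/6$, and the network accepts.

This establishes (F1), and Lemma 2 completes the proof. □

**Remark.** The leading term $n^2$ also holds, under the same assumption, for the three-node architecture of Blum and Rivest. There the target and the hypothesis may each use any threshold node to combine two hidden nodes. Such a network is a conjunction or a disjunction of two threshold functions, so Theorem 1 applies with one extra bit.

For the lower bound, reserve three more inputs $\zeta_1,\zeta_2,\zeta_3$. Add $n^3B^S(\zeta_1+\zeta_2+\zeta_3-1)$ to one node in (2) and subtract it from the other. Use $\zeta=(1,0,0)$ throughout the frame. Then add eight examples that differ only in $\zeta$ and have both switches set to 1. Exactly the three unit vectors are positive.

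A node that accepts two unit vectors also accepts either zero or their sum. Hence no disjunction of two nodes fits these examples, and the proof of Lemma 2 applies. □

## 6. Conclusion

We asked how much background information makes threshold networks learnable in polynomial time. Assuming $NP\not\subseteq P/poly$, and for learners that output a conjunction of boundedly many nodes, two nodes with real weights require $n^2$ bits to leading order. For $k$ nodes and $\log n\ll b\le n/2$, the requirement is $(k-1)bn$. In both cases, revealing all nodes but one is asymptotically optimal among all theories.

Two questions remain. For $k\ge3$ and real weights, the coefficient of $n^2$ lies between $\lfloor k/2\rfloor$ and $k-1$, and we have not determined it. Our lower bound also depends on the form of the hypothesis, and says nothing about learners that may output arbitrary circuits.

## Appendix

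Here we prove Lemma 3, keeping its notation.

For $z\in[-1,1]^m$, let $\mu_z$ be the product distribution on $\{-1,1\}^m$ with mean $z$. Put $\eta=2^{-\delta m/8}$ and $\chi_J(x)=\prod_{i\in J}x_i$. Say that $V$ is *fair* for $z$ if
$$\bigl|\,Q^r\,\mathbf E_{\mu_z}[\chi_J\,1_X]-\mathbf E_{\mu_z}[\chi_J]\,\bigr|\le\eta\qquad\text{for all } J\subseteq[m] \text{ with } |J|\le2d.$$
In that case, let $\nu_z$ be $\mu_z$ conditioned on $X$. Taking $J=\varnothing$ shows that $\nu_z$ is well defined. It follows that
$$\nu_z(x)\le2Q^r\mu_z(x)1_X(x),\qquad
\bigl|\mathbf E_{\nu_z}\chi_J-\mathbf E_{\mu_z}\chi_J\bigr|\le3\eta\quad(|J|\le2d).\tag{6}$$

The first claim is a conditional form of the second moment argument for random subset sums (Erdős & Rényi, 1965; Impagliazzo & Naor, 1996).

**Claim 1.** Suppose $\mu_z$ gives every point probability at most $2^{-(1-\delta/2)m}$. Let $x^1,\dots,x^p$, where $0\le p\le3t$, be sign vectors that are linearly independent modulo $B$. Draw $V$ uniformly subject to $Vx^1\equiv\dots\equiv Vx^p\equiv v$. Then $V$ is unfair for $z$ with probability at most $2^{-\delta m/5}$.

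**Proof.** A subspace of dimension $p$ contains at most $2^p$ sign vectors, since some $p$ coordinates determine its members (Odlyzko, 1988). Let $W$ be the span of $x^1,\dots,x^p$ modulo $B$. Points of $W$ contribute at most $2^p2^{-\delta m/2}$ to either term in the definition of fairness.

Vectors that are independent modulo $B$ extend to a basis modulo $Q$. Thus, for $x\notin W$, the random variable $Z_x=Q^r1_X(x)$ has mean 1 and variance at most $Q^r$. It is independent of $Z_{x'}$ unless $x'$ lies in the span of $W$ and $x$, which leaves at most $2^{p+1}$ exceptions $x'$.

It follows that $\sum_{x\notin W}\mu_z(x)\chi_J(x)(Z_x-1)$ has mean zero and variance at most
$$2^{p+1}Q^r\max_x\mu_z(x)\le2^{p+1}2^{-\delta m/2}.$$
By Chebyshev's inequality, its absolute value exceeds $\eta/2$ with probability $O(2^{-\delta m/4})$. There are only $2^{o(m)}$ sets $J$ to consider. □

**Claim 2.** Suppose $V$ is fair for $z$, and $|\mathcal G|\le2^{d+2}$. Then a point drawn from $\nu_z$ satisfies $x\approx z$ with probability at least $1-2^{-d}$. If the entries of $z$ are multiples of $1/(3t)$, then $z$ is a convex combination of points $x\in X$ with $x\approx z$.

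**Proof.** Let $g\in\mathcal G$ and $Y=g\cdot(x-z)$. Integrating Hoeffding's inequality gives
$$\mathbf E_{\mu_z}Y^{2d}\le2\,d!\,(2m)^d\le(2dm)^d.$$
The multilinear expansion of $Y^{2d}$ has degree at most $2d$, and the absolute values of its coefficients sum to at most $(2m)^{2d}=2^{o(m)}$. By (6), $\mathbf E_{\nu_z}Y^{2d}\le2(2dm)^d$. Markov's inequality gives
$$\nu_z\bigl(|Y|>m^{0.7}\bigr)\le2(2dm^{-0.4})^d\le m^{-d/3}.$$
A union bound over $\mathcal G$ proves the first assertion.

Suppose the second assertion fails. Then some vector $c$ satisfies $c\cdot(x-z)>0$ for all $x\approx z$ in the support of $\nu_z$. Coordinates with $|z_i|=1$ have $x_i=z_i$ on this support. We may therefore assume that $c$ vanishes on them and that $\sum_i|c_i|=1$.

Now put $Y=c\cdot(x-z)$, so that $|Y|\le2$. On the support, $Y^2-2Y\le0$ when $x\approx z$, and $Y^2-2Y\le8$ always. Hence
$$\mathbf E_{\nu_z}(Y^2-2Y)\le8\cdot2^{-d}.$$
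On the other hand, (6) gives
$$\mathbf E_{\nu_z}(Y^2-2Y)\ge\sum_ic_i^2(1-z_i^2)-O(\eta)\ge\frac1{3tm}-O(\eta).$$
These bounds contradict each other for large $m$. □

**Proof of Lemma 3.** Regard a tuple of $3t$ sign vectors as a $3t\times m$ matrix. Call it *balanced* if each of the $2^{3t}$ possible columns occurs at least $(1-\delta/4)2^{-3t}m$ times.

The vectors of a balanced tuple are independent modulo $B$, since $B$ is odd and every sign pattern occurs as a column. Let $z$ be their average, and let $\xi$ be the average of $3t$ independent uniform signs. We have $\mathbf E\log(1+|\xi|)\le1/\sqrt t\le\delta/4$. Since each term of the following sum is nonnegative,
$$-\log\max_x\mu_z(x)=\sum_i\bigl(1-\log(1+|z_i|)\bigr)\ge(1-\delta/4)^2m\ge(1-\delta/2)m.$$
Thus Claim 1 applies to any balanced tuple and its average.

Let $\mathcal E$ be the event that $V$ is fair for every $1_{I_a}$. By Claim 1 with $p=0$, it fails with probability at most $d\,2^{-\delta m/5}$. When $\mathcal E$ holds, draw all the points $x_{a,l}$ independently, with $x_{a,l}$ distributed as $\nu_{1_{I_a}}$.

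There are $O(d^3)$ choices of indices that define a centroid. Fix one. Let $\pi(V)$ be the probability that the corresponding tuple is balanced and $V$ is unfair for its average, with $\pi(V)=0$ outside $\mathcal E$. Let $\mu$ be the law that the tuple would have without conditioning on $X$.

For uniform $V$, a fixed balanced tuple $\mathbf x$ lies in $X$ with probability exactly $Q^{-3tr}$. By (6) and Claim 1,
$$\mathbf E_V\,\pi(V)\le2^{3t}\sum_{\mathbf x\text{ balanced}}\mu(\mathbf x)\,
\Pr\bigl[V\text{ is unfair for the average of }\mathbf x\ \big|\ \mathbf x\subseteq X\bigr]
\le2^{3t}2^{-\delta m/5}.$$
By Markov's inequality, for all but a fraction $2^{-\delta m/6}$ of the matrices $V$, the event $\mathcal E$ holds and the sum of $\pi(V)$ over all centroids is at most $1/4$. This condition does not involve $\mathcal G$.

Fix such a $V$ and any $\mathcal G$. Consider the tuple for one centroid, and one column pattern. By (6) and the independence of the points, a column outside the three sets $I_a$ shows this pattern with probability $2^{-3t}+O(\eta)$. Two such columns both show it with probability $2^{-6t}+O(\eta)$. By Chebyshev's inequality, the tuple is unbalanced with probability $O(1/m)$. Hence all the tuples are balanced except with probability $O(d^3/m)=o(1)$.

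By Claim 2, property (a) fails with probability at most $dKt\,2^{-d}=o(1)$. So with positive probability (a) holds and $V$ is fair for every centroid. For such a choice of points, Claim 2 gives (b). □

## References

Alekhnovich, M., Braverman, M., Feldman, V., Klivans, A. R., & Pitassi, T. (2008). The complexity of properly learning simple concept classes. *Journal of Computer and System Sciences, 74*, 16–34.

Beigel, R., Kummer, M., & Stephan, F. (1995). Approximable sets. *Information and Computation, 120*, 304–314.

Blum, A., & Rivest, R. (1988). Training a 3-node neural network is NP-complete. *Proceedings of the Workshop on Computational Learning Theory* (pp. 9–18).

Dinur, I., Regev, O., & Smyth, C. (2005). The hardness of 3-uniform hypergraph coloring. *Combinatorica, 25*, 519–535.

Erdős, P., & Rényi, A. (1965). Probabilistic methods in group theory. *Journal d'Analyse Mathématique, 14*, 127–138.

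Gál, A., Halevi, S., Lipton, R. J., & Petrank, E. (1999). Computing from partial solutions. *Proceedings of the IEEE Conference on Computational Complexity*.

Impagliazzo, R., & Naor, M. (1996). Efficient cryptographic schemes provably as secure as subset sum. *Journal of Cryptology, 9*, 199–216.

Khot, S., & Saket, R. (2011). On the hardness of learning intersections of two halfspaces. *Journal of Computer and System Sciences, 77*, 129–141.

Muroga, S., Toda, I., & Takasu, S. (1961). Theory of majority decision elements. *Journal of the Franklin Institute, 271*, 376–418.

Natarajan, B. K. (1989). On learning sets and functions. *Machine Learning, 4*, 67–97.

Odlyzko, A. M. (1988). On subspaces spanned by random selections of ±1 vectors. *Journal of Combinatorial Theory, Series A, 47*, 124–133.

Schaefer, T. J. (1978). The complexity of satisfiability problems. *Proceedings of the ACM Symposium on Theory of Computing* (pp. 216–226).

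Sivakumar, D. (1999). On membership comparable sets. *Journal of Computer and System Sciences, 59*, 270–280.

Zuev, Yu. A. (1989). Asymptotics of the logarithm of the number of threshold functions of the algebra of logic. *Soviet Mathematics Doklady, 39*, 512–513.
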